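# Limits of Cooperative Output Tracking of an Uncertain Unstable Leader under Measurement Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cooperative output tracking of linear heterogeneous agents with additive and multiplicative measurement noises when the leader's state matrix is not known exactly. For a known matrix $A_0$, Li and Li obtained tracking under the condition $\sigma^2\lambda^u(A_0)<\lambda_1/4$. Here $\sigma^2$ is the multiplicative noise intensity, $\lambda^u$ is the sum of the real parts of the unstable modes, and $\lambda_1$ is the smallest grounded Laplacian eigenvalue. We show that, under a nonresonance condition on the followers, the same inequality allows one strategy to track every leader in a neighborhood of $A_0$.

For this task the constant $1/4$ is optimal among regular observers. These are differentiable along a nominal trajectory that excites all modes, and they obey an exponential mean square estimate that is quadratic in the mismatch. For an observable single-output leader on the star graph without additive noises, a regular observer exists if and only if $\sigma^2\lambda^u(A_0)<1/4$.

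For purely additive noises, the star graph and single-input single-output followers, we determine the optimal tracking error. It is the optimal error for a known leader in which every unstable mode occurs twice. No causal stabilizing strategy does better on a set of leaders of positive measure. One strategy approaches this value for all hyperbolic leaders whose unstable modes lie in a given compact set that avoids the follower's zeros.

## I. Introduction

Cooperative output regulation allows agents with different dynamics to follow a common leader. In the scheme of Su and Huang [2], each follower runs a copy of the leader's model and corrects it with data from its neighbors. Such data are usually noisy. Li *et al.* [3] studied consensus under noises proportional to the relative states, and Zong *et al.* [4] treated linear agents with delays. Li and Li [1] considered heterogeneous multi-agent systems (HMASs) with both additive and multiplicative noises. They proved mean square bounded output tracking under the condition

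$$\sigma^2\lambda^u(A_0)<\lambda_1/4. \tag{1}$$

For scalar agents on the star graph they obtained the constant $1/2$, and they took the gap as a sign that (1) is conservative [1, Remark 6]. They also gave upper and lower bounds on the tracking error. Their lower bound vanishes when the noises are purely additive. Wan and Li [5] later considered Markovian switching graphs.

In [1], every follower knows $A_0$ exactly. This is a severe requirement when the leader is unstable. Suppose a scalar leader has mode $a>0$, while an observer with gain $k$ uses $a_0\ne a$. The mean error then satisfies $\dot e=(a_0-k)e+(a_0-a)x_0$, and it diverges however small the mismatch is.

Several methods relax the knowledge of the leader in the noise-free case. Cai *et al.* [6] required only the leader's neighbors to know its matrix. Wang *et al.* [7] estimated unknown frequencies of the leader adaptively. Isidori *et al.* [8] and Wang *et al.* [9] embedded uncertain oscillators in nonlinear internal models, working on compact sets of signals. On the side of lower bounds, Braslavsky *et al.* [10] found the signal-to-noise ratio needed to stabilize a known plant, and Elia [11] treated multiplicative channels. Okano and Ishii [12] showed that the data rate for stabilization grows with the size of a parametric uncertainty. Rissanen [13] showed that, for stationary sources, an unknown parameter adds only a logarithmic term to the cumulative prediction loss.

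In this paper, we ask how far the results of [1] can be improved once exact knowledge of an unstable leader is given up. The cost turns out to vanish neither with time nor with the size of the uncertainty. Our contributions are the following.

(i) Under (1) and a nonresonance condition, one time-invariant strategy tracks every leader whose matrix is close enough to $A_0$, from all initial states (Theorem 1). It uses the same links and noises as [1]. The idea of a nonlinear internal model comes from [8], [9]. The additional observation is that the difference of two leader outputs is annihilated by the product of their characteristic polynomials. This gives a globally Lipschitz model, which is what unbounded signals require.

(ii) Without additive noises, we prove a converse for regular observers of any order, including nonlinear and time-varying ones (Theorem 2). For an observable single-output leader on the star graph, (1) becomes necessary and sufficient. With several outputs and a cyclic $A_0$, it is necessary on the star graph up to a factor smaller than two. Thus, for these observers, $1/4$ cannot be raised and $\lambda^u$ cannot be replaced by the largest real part.

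(iii) For additive noises of intensity $\Upsilon^2$, the star graph and single-input single-output followers, we find the optimal error over all causal stabilizing strategies at almost every leader (Theorem 3). No regularity of the strategy is assumed. For minimum-phase followers the value is $4\lambda^u\Upsilon^2$, against $2\lambda^u\Upsilon^2$ for a known leader. For nonminimum-phase followers the ratio can be arbitrarily large.

The proofs use the second-moment equivalence between multiplicative and additive noises (cf. [11]), the information bound for Gaussian channels [14], [15], the integration by parts behind the van Trees inequality [16], and cheap control [17].

Section II sets up the model, Section III states the results, Section IV works out an example, and Section V concludes. The proofs are in the appendices.

*Notation:* For a square matrix $A$, $\lambda^u(A)=\sum_\lambda\max\{\operatorname{Re}\lambda,0\}$, where eigenvalues are counted with multiplicity. $A$ is hyperbolic if it has no eigenvalue on the imaginary axis. The Moore–Penrose inverse is denoted by $\dagger$. Polynomials are real and are normed by their coefficients. We write $D=d/dt$, and $\mathcal K(q)$ is the space of real solutions of $q(D)y=0$. For a rational function $r=r_1/r_2$, the operator $r(D)=r_1(D)r_2(D)^{-1}$ acts on exponential polynomials whose exponents are not roots of $r_2$. The letter $M$ denotes positive constants that may change from line to line.

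## II. Problem Formulations

The leader has index $0$ and the followers have indices $1,\dots,N$. Their dynamics are

$$\dot x_0=Ax_0,\quad y_0=C_0x_0;\qquad \dot x_i=A_ix_i+B_iu_i,\quad y_i=C_ix_i, \tag{2}$$

where $x_0\in\mathbb R^n$, $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $y_0,y_i\in\mathbb R^p$. No follower knows $A$. We write $A_0$ for a nominal value of $A$.

Let $\mathcal N_i\subseteq\{0,\dots,N\}$ be the set of neighbors of follower $i$. Let $\mathcal L$ be the Laplacian of the followers' graph, and let $F$ be diagonal with $F_{ii}=1$ if $0\in\mathcal N_i$ and $F_{ii}=0$ otherwise. Put $\lambda_1=\lambda_{\min}(\mathcal L+F)$. The star graph has $\mathcal N_i=\{0\}$ for all $i$, so that $\lambda_1=1$.

### A. Admissible observation and control strategies

Follower $i$ keeps an estimate $\eta_i$ of $y_0$, and we set $\eta_0=y_0$. As in [1], it receives

$$dz_{ij}=(\eta_j-\eta_i)(dt+\sigma_{ij}\,dw_{2ij})+\Upsilon_{ij}\,dw_{1ij},\qquad j\in\mathcal N_i. \tag{3}$$

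Here $w_{1ij},w_{2ij}$ are scalar standard Brownian motions, $\Upsilon_{ij}\in\mathbb R^p$, and $\sigma^2=\max\sigma_{ij}^2$. An *admissible observer* is a system of any finite order of the form

$$d\xi_i=f_i(t,\xi_i)\,dt+\sum_{j\in\mathcal N_i}g_{ij}(t,\xi_i)\,dz_{ij},\qquad \eta_i=h_i(t,\xi_i). \tag{4}$$

Its coefficients are Borel functions that do not depend on $(A,x_0(0))$. On every bounded set of $(t,\xi_i)$ they are bounded and Lipschitz in $\xi_i$. An *admissible strategy* adds the control law

$$\dot{\hat x}_i=A_i\hat x_i+B_iu_i+H_i(y_i-C_i\hat x_i),\qquad u_i=K_i\hat x_i+\kappa_i(\xi_i), \tag{5}$$

with $\kappa_i$ Lipschitz. The strategies of [1] are linear members of this class. All initial states are deterministic.

### B. Assumptions

**Assumption 1.** Each $(A_i,B_i)$ is stabilizable and each $(A_i,C_i)$ is detectable, $i\ge1$.

**Assumption 2.** For $i\ge1$, the matrix $\mathcal M_i(s)=\begin{bmatrix}sI-A_i&-B_i\\ C_i&0\end{bmatrix}$ has full row rank at every eigenvalue of $A_0$.

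This is the nonresonance condition quoted in [1, Remark 5]. It implies solvability of the regulator equations.

**Assumption 3.** The Brownian motions are independent, the followers' graph is undirected, and every follower is reachable from the leader.

The last assumption is used only in statements about regular observers.

**Assumption 4.** $(A_0,C_0)$ is observable, $\operatorname{rank}C_0=p$, and $x^*$ is a nominal initial state for which $(A_0,x^*)$ is controllable.

Such an $x^*$ exists exactly when $A_0$ is cyclic, and then almost every $x^*$ qualifies. For $p=1$, observability already implies that $A_0$ is cyclic. We write $y^*(t)=C_0e^{A_0t}x^*$.

## III. Main Results

We first embed all nearby leaders in one model. For a scalar function $y$, let $Jy=(y,\dot y,\dots,y^{(2n-1)})^{\rm T}$. For a monic $q$ of degree $2n$, let $S_q$ be its companion matrix, so that $DJy=S_qJy$ on $\mathcal K(q)$. Put $c=(1,0,\dots,0)$ and $b=(0,\dots,0,1)^{\rm T}$.

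**Lemma 1.** Let $\chi_0$ be monic of degree $n$ and let $S=S_{\chi_0^2}$. Let $\mathcal Y_\rho$ be the union of the spaces $\mathcal K(\chi)$ over monic $\chi$ of degree $n$ with $\|\chi-\chi_0\|\le\rho$. Let $r$ be a real rational function with no pole at a root of $\chi_0$, and let $\ell>0$. For all small $\rho>0$ there is an $\ell$-Lipschitz function $\psi_r:\mathbb R^{2n}\to\mathbb R$ such that

$$(r(D)y)(t)=c\,r(S)Jy(t)+\psi_r(Jy(t)),\qquad y\in\mathcal Y_\rho,\ t\in\mathbb R. \tag{6}$$

If $y$ has minimal polynomial $\chi_0$, then $\psi_r$ is smooth near every point $Jy(t)$.

See Appendix A for the proof. Taking $r=s^{2n}$ and $\psi=\psi_r$ gives

$$DJy=SJy+b\,\psi(Jy),\qquad y\in\mathcal Y_\rho. \tag{7}$$

Thus an uncertain leader is a small Lipschitz perturbation of a known leader with characteristic polynomial $\chi_0^2$.

**Definition 1.** Suppose there are no additive noises. An admissible observer with a fixed initial state is *regular with rate $\gamma>0$* if it has the following two properties.

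(a) There is $M$ such that, for all $(A,x_0(0))$ in some neighborhood of $(A_0,x^*)$, the solution is global and

$$\mathbb E\|\eta_i(t)-y_0(t)\|^2\le Me^{-2\gamma t}\big(\|A-A_0\|^2+\|x_0(0)-x^*\|^2\big)\quad\text{for all } i,t. \tag{8}$$

(b) For every $t$, the maps $f_i(t,\cdot)$ and $h_i(t,\cdot)$ are differentiable at $\bar\xi_i(t)$, the solution for the nominal leader $(A_0,x^*)$.

By (a), the nominal leader gives $\eta_i=y^*$ and $z_{ij}=0$. Hence $\bar\xi_i$ is deterministic.

**Remark 1.** Estimate (8) has the same form as the one behind the tracking time in [1, Theorem 2], with the model mismatch counted among the initial errors. Property (b) holds for every adaptive observer or extended Kalman filter with smooth coefficients. The restriction matters because the quadratic variation of (3) reveals $\|\eta_j-\eta_i\|$ without error. We claim no noise threshold for observers outside Definition 1.

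**Theorem 1.** Suppose that Assumptions 1–3 and (1) hold. Fix any $\gamma>0$ with $\sigma^2\lambda^u(A_0+\gamma I)<\lambda_1/4$. Then there are $\rho_0,M>0$ and an admissible strategy with the properties below. Its observers are time-invariant, globally Lipschitz and of order $2np$, and they apply one constant gain to $\sum_j dz_{ij}$.

(I) For every $A$ with $\|A-A_0\|\le\rho_0$ and all initial states,

$$\limsup_{t\to\infty}\mathbb E\|y_i(t)-y_0(t)\|^2\le M\sum_{k,j}\|\Upsilon_{kj}\|^2,\qquad i=1,\dots,N.$$

Without additive noises, the mean square error decays exponentially.

(II) If Assumption 4 also holds and there are no additive noises, then the observer, suitably initialized, is regular with rate $\gamma$.

The next theorem limits every regular observer, however small the neighborhood in Definition 1 is.

**Theorem 2.** Suppose that Assumptions 3 and 4 hold, there are no additive noises, and some admissible observer is regular with rate $\gamma$. Let $\mathcal S$ be a nonempty set of followers such that $\sigma_{ij}\neq0$ on every link entering $\mathcal S$. Then

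$$\lambda^u(A_0+\gamma I)\le\frac{p}{2(p+1)}\sum_{i\in\mathcal S}\ \sum_{j\in\mathcal N_i\setminus\mathcal S}\sigma_{ij}^{-2}. \tag{9}$$

**Corollary 1.** Consider the star graph without additive noises, under Assumptions 3 and 4. A regular observer exists if $\sigma^2\lambda^u(A_0)<1/4$, and only if $\sigma^2\lambda^u(A_0)<p/(2p+2)$. In particular, for $p=1$ it exists if and only if

$$\sigma^2\lambda^u(A_0)<\tfrac14 .$$

See Appendix B for the proofs.

**Remark 2.** For a scalar leader, the constant $1/2$ of [1, Theorem 4] therefore drops to $1/4$ under an arbitrarily small uncertainty. The drop can be much larger. Let $C_0=I_n$, and let $A_0$ have distinct eigenvalues with common real part $a>0$. If $A=A_0$ is known, the linear observer with gain $\sigma^{-2}I_n$ converges on the star graph whenever $\sigma^2a<1/2$. A regular observer requires $\sigma^2a<1/(2n+2)$.

We now turn to the size of the error. Consider follower $i$ on the star graph, with $p=m_i=1$, $C_0\ne0$, $\sigma_{i0}=0$ and $\Upsilon=\Upsilon_{i0}>0$. Since the follower knows $\eta_i$, its information about the leader is

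$$Z(t)=\int_0^ty_0\,ds+\Upsilon w(t),\qquad w=w_{1i0}.$$

For a fixed initial state of the follower, a *causal strategy* is any nonanticipating measurable map from $Z$ to locally integrable inputs $u_i$.

Assume that the follower's transfer function is not identically zero. Let $X_i,U_i$ be the rational functions determined by

$$(sI-A_i)X_i(s)=B_iU_i(s),\qquad C_iX_i(s)=I_p. \tag{10}$$

For a hyperbolic $A$, let $\chi_+$ be the unstable monic factor of its characteristic polynomial, and let $y_+$ be the unstable part of $y_0$. Suppose no root of $\chi_+$ is a zero of the follower. We call a strategy *stabilizing* at $(A,x_0(0))$ if $x_i-X_i(D)y_+$ is bounded in mean square, that is, if the follower stays near its steady-state trajectory.

Let $z$ run over the follower's zeros in the open right half-plane, with multiplicity. For a monic $q$ whose roots lie in that half-plane and differ from these zeros, define

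$$r_i(s)=\prod_z\frac{s+z}{s-z},\qquad \Phi_i(q)=\max\Big\{(r_i(D)\phi)(0)^2:\ \phi\in\mathcal K(q),\ \int_{-\infty}^0\phi^2\,dt\le1\Big\}. \tag{11}$$

**Theorem 3.** In this setting, suppose that Assumption 1 holds, and write $\mathcal E=\limsup_{t\to\infty}\mathbb E|y_i(t)-y_0(t)|^2$.

(I) Fix any causal strategy. For Lebesgue-almost every $(A,x_0(0))$ at which it is stabilizing,

$$\mathcal E\ge\Upsilon^2\,\Phi_i(\chi_+^2).$$

(II) Let $\varepsilon>0$, and let $\Lambda$ be a compact subset of the open right half-plane that contains no zero of the follower. There is one causal strategy which, for every hyperbolic $A\in\mathbb R^{n\times n}$ with unstable eigenvalues in $\Lambda$ and every $x_0(0)$, is stabilizing and satisfies

$$\mathcal E\le\Upsilon^2\,\Phi_i(\chi_+^2)+\varepsilon.$$

(III) If such an $A$ is known and $(A,C_0)$ is observable, both bounds hold with $\Phi_i(\chi_+)$ in place of $\Phi_i(\chi_+^2)$. The lower bound then holds for almost every $x_0(0)$ at which the strategy is stabilizing.

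If the follower has no zero in the open right half-plane, then $\Phi_i(\chi_+^2)=4\lambda^u(A)$ and $\Phi_i(\chi_+)=2\lambda^u(A)$.

See Appendix B for the proof.

**Remark 3.** Part (III) is essentially classical (cf. [10], [17]) and is included for comparison. The gap between (I) and (III) persists although an unstable mode can be learned exponentially fast. The remaining parameter error is multiplied by a signal that grows at the same exponential rate.

## IV. Numerical Example

Let the leader be scalar with $C_0=1$ and nominal mode $a_0>0$, and consider the star graph. As the design parameters $\gamma$ and $\epsilon$ in the proof of Theorem 1 tend to zero, the observer takes the form

$$d\xi=\begin{bmatrix}\xi^{(2)}\\ 2a_0\xi^{(2)}-a_0^2\xi^{(1)}+\psi(\xi)\end{bmatrix}dt+\begin{bmatrix}4a_0\\ 8a_0^2\end{bmatrix}dz_{i0}.$$

Here $\psi(\xi)=(\xi^{(2)}-a_0\xi^{(1)})^2/\xi^{(1)}$ on the cone $|\xi^{(2)}-a_0\xi^{(1)}|\le\rho|\xi^{(1)}|$. If $0<\sigma^2a_0<1/4$, Theorems 1 and 2 show that the supremum of the rates of regular observers is exactly $1/(4\sigma^2)-a_0$.

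Now let the noise be additive and let the true mode be $a>0$. The functions $\sqrt{2a}\,e^{at}$ and $\sqrt{2a}\,(1+2at)e^{at}$ form an orthonormal basis of $\mathcal K((s-a)^2)$ in $L^2(-\infty,0)$. For a follower with one unstable zero $z\ne a$, formula (11) gives

$$\Phi_i(\chi_+)=2a\Big(\frac{z+a}{z-a}\Big)^2,\qquad \frac{\Phi_i(\chi_+^2)}{\Phi_i(\chi_+)}=1+\Big(1+\frac{4az}{z^2-a^2}\Big)^2 .$$

The ratio is unbounded as $z\to a$. For $a=\Upsilon=1$ the formulas give the following errors.

| Follower | Known leader | Uncertain leader |
|---|---|---|
| minimum phase | 2 | 4 |
| one unstable zero, $z=3$ | 8 | 58 |
| one unstable zero, $z=2$ | 18 | 260 |

## V. Conclusion

Under nonresonance, condition (1) suffices for tracking a whole neighborhood of leaders. For regular observers its constant $1/4$ cannot be increased. With additive noises on the star graph, the optimal error of a single-input single-output follower is obtained by counting every unstable mode twice.

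We have not determined the largest neighborhood in Theorem 1. The exact thresholds for several outputs and for general graphs also remain open, as does the optimal error when both kinds of noise are present.

## Appendix A: Lemmas

*Proof of Lemma 1.* For $y\in\mathcal Y_\rho$, put $e(y)=(r(D)y)(0)-c\,r(S)Jy(0)$. Let $y\in\mathcal K(\chi)$ and $\tilde y\in\mathcal K(\tilde\chi)$, with $\chi,\tilde\chi$ within $\rho$ of $\chi_0$. Then $y-\tilde y\in\mathcal K(q)$ for $q=\chi\tilde\chi$. On this space $D$ is represented by $S_q$, so

$$e(y)-e(\tilde y)=c\,[r(S_q)-r(S)]\,\big(Jy(0)-J\tilde y(0)\big).$$

For small $\rho$, we have $\|r(S_q)-r(S)\|\le\ell$ for all such $q$. Hence $Jy(0)\mapsto e(y)$ is well defined and $\ell$-Lipschitz. By McShane's theorem [18], it extends to an $\ell$-Lipschitz function $\psi_r$ on $\mathbb R^{2n}$. Shift invariance of $\mathcal Y_\rho$ gives (6).

Suppose that $y$ has minimal polynomial $\chi_0$. Then the Hankel matrix $[y^{(j+k)}(t)]_{j,k=0}^{n-1}$ is invertible. Indeed, a null vector would give a nonzero polynomial $v$ of degree less than $n$ such that $v(D)y\in\mathcal K(\chi_0)$ has zero initial data at $t$.

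Therefore, for $\xi=(\xi_0,\dots,\xi_{2n-1})^{\rm T}$ near $Jy(t)$, the equations $\xi_{j+n}+\sum_{k<n}\alpha_k\xi_{j+k}=0$, $0\le j<n$, determine a polynomial $\chi_\xi=s^n+\sum_k\alpha_ks^k$. It is smooth in $\xi$ and close to $\chi_0$. The vector $\xi$ equals $J\tilde y(0)$ for some $\tilde y\in\mathcal K(\chi_\xi)$. Thus $\psi_r(\xi)=c\,[r(S_{\chi_\xi^2})-r(S)]\xi$, which is smooth. $\square$

**Lemma 2.** Let $(S,c)$ be observable. For $\epsilon>0$, let $\Sigma_\epsilon>0$ be the stabilizing solution of

$$S\Sigma+\Sigma S^{\rm T}-\Sigma c^{\rm T}c\Sigma+\epsilon I=0. \tag{12}$$

Then $\Sigma_\epsilon$ converges as $\epsilon\downarrow0$ to a solution $\Sigma_0$ for $\epsilon=0$, and $c\Sigma_0c^{\rm T}=2\lambda^u(S)$. If $-S$ is Hurwitz, then $\Sigma_0^{-1}=\int_{-\infty}^0e^{S^{\rm T}t}c^{\rm T}ce^{St}dt$ and $S-\Sigma_0c^{\rm T}c$ is Hurwitz.

*Proof.* We use two standard facts [19]. First, $\Sigma_\epsilon$ is monotone in $\epsilon$. Second, for an observable pair there is at most one symmetric solution for which $S-\Sigma c^{\rm T}c$ has its spectrum in the closed left half-plane. The limit $\Sigma_0$ is such a solution.

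Let the columns of $V$ be a basis of the unstable subspace, with $SV=VS_+$. Put $W=\int_{-\infty}^0e^{S_+^{\rm T}t}V^{\rm T}c^{\rm T}cVe^{S_+t}dt>0$, so that $S_+^{\rm T}W+WS_+=V^{\rm T}c^{\rm T}cV$. Then $VW^{-1}V^{\rm T}$ solves (12) with $\epsilon=0$. Its closed-loop matrix acts as $-W^{-1}S_+^{\rm T}W$ on the unstable subspace and as $S$ on the quotient. Hence $\Sigma_0=VW^{-1}V^{\rm T}$, and $c\Sigma_0c^{\rm T}=2\operatorname{Tr}S_+$. $\square$

The next lemma is the cheap control limit [17], in the form we need.

**Lemma 3.** In the setting of Theorem 3, let $P_\epsilon\ge0$ be the stabilizing solution of $A_i^{\rm T}P+PA_i+C_i^{\rm T}C_i=\epsilon^{-1}PB_iB_i^{\rm T}P$. Then $P_\epsilon\to P_0$ as $\epsilon\downarrow0$, and there is a row vector $\bar C$ with

$$P_0B_i=0,\qquad A_i^{\rm T}P_0+P_0A_i+C_i^{\rm T}C_i=\bar C^{\rm T}\bar C,\qquad \bar CX_i=r_i. \tag{13}$$

*Proof.* $P_\epsilon$ represents the minimum of $\int_0^\infty(y_i^2+\epsilon u_i^2)dt$, so it decreases to a limit. The Riccati equation then shows that $\epsilon^{-1/2}B_i^{\rm T}P_\epsilon$ is bounded. Any limit point $\bar C$ satisfies the first two identities.

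Let $\mathfrak a(s)=\det(sI-A_i)$ and $\mathfrak b(s)=C_i\operatorname{adj}(sI-A_i)B_i$. Let $\mathfrak a_\epsilon$ be the optimal closed-loop polynomial, which is Hurwitz. The return difference identity reads

$$\epsilon\,\mathfrak a_\epsilon(s)\mathfrak a_\epsilon(-s)=\epsilon\,\mathfrak a(s)\mathfrak a(-s)+\mathfrak b(s)\mathfrak b(-s).$$

Along the chosen subsequence, $\sqrt\epsilon\,\mathfrak a_\epsilon\to\bar{\mathfrak b}:=\bar C\operatorname{adj}(sI-A_i)B_i$. Thus $\bar{\mathfrak b}(s)\bar{\mathfrak b}(-s)=\mathfrak b(s)\mathfrak b(-s)$. By Hurwitz's theorem, $\bar{\mathfrak b}$ has no root in the open right half-plane. By Assumption 1, the roots of $\mathfrak b$ there are the follower's zeros. Hence $\bar{\mathfrak b}=\pm r_i\mathfrak b$. Since $X_i=\operatorname{adj}(sI-A_i)B_i/\mathfrak b$, a choice of sign for $\bar C$ completes the proof. $\square$

**Lemma 4** ([15]; cf. [14])**.** Let $B$ be a standard vector Brownian motion in some filtration, and let $\nu$ be progressively measurable. The relative entropy of the law of $B+\int_0^\cdot\nu\,dt$ on $[0,T]$ with respect to Wiener measure is at most $\frac12\mathbb E\int_0^T\|\nu\|^2dt$.

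## Appendix B: Proofs of Theorems

### Proof of Theorem 1

Let $\chi_0$ be the characteristic polynomial of $A_0$, and let $S=S_{\chi_0^2}$. Fix a basis $\omega_1,\dots,\omega_p$ of $\mathbb R^p$. Since the noise multiplying each link is scalar, we may design one observer for each coordinate $y=\omega^{\rm T}y_0$, $\omega\in\{\omega_1,\dots,\omega_p\}$. By the Cayley–Hamilton theorem, $y\in\mathcal Y_\rho$ when $A$ is close enough to $A_0$.

*Step 1: the observer.* Apply Lemma 2 to $(S+\gamma I,c)$. Since $2\lambda^u(S+\gamma I)=4\lambda^u(A_0+\gamma I)$, we can fix $\epsilon>0$ so that $\Sigma=\Sigma_\epsilon$ and $\beta=c\Sigma c^{\rm T}$ satisfy $\beta\sigma^2\le\lambda_1$. Take $\psi$ in (7) with Lipschitz constant $\epsilon/(2\|\Sigma\|)$, and set

$$d\xi_i=[S\xi_i+b\psi(\xi_i)]\,dt+\lambda_1^{-1}\Sigma c^{\rm T}\sum_{j\in\mathcal N_i}\omega^{\rm T}dz_{ij},\qquad \omega^{\rm T}\eta_i=c\,\xi_i .$$

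Let $\delta_i=\xi_i-Jy$, $e_i=c\delta_i$, $e_0=0$ and $V_i=\delta_i^{\rm T}\Sigma^{-1}\delta_i$. The Riccati equation gives

$$2\delta_i^{\rm T}\Sigma^{-1}S\delta_i=-2\gamma V_i+e_i^2-\epsilon\|\Sigma^{-1}\delta_i\|^2 .$$

The nonlinear term satisfies $2\delta_i^{\rm T}\Sigma^{-1}b\,[\psi(\xi_i)-\psi(Jy)]\le\epsilon\|\Sigma^{-1}\delta_i\|^2$. By Itô's formula, the drift of $V_i$ is therefore at most

$$-2\gamma V_i+e_i^2+\frac1{\lambda_1}\sum_{j\in\mathcal N_i}\Big[2e_i(e_j-e_i)+\frac{\beta\sigma_{ij}^2}{\lambda_1}(e_j-e_i)^2\Big]+M\sum_j\|\Upsilon_{ij}\|^2 .$$

Each bracket is at most $e_j^2-e_i^2$. Joining the Perron vectors of the connected components gives a positive vector $\pi$ with $(\mathcal L+F)\pi\ge\lambda_1\pi$ entrywise. By symmetry of $\mathcal L+F$,

$$\sum_i\pi_i\sum_{j\in\mathcal N_i}(e_j^2-e_i^2)=-\sum_i[(\mathcal L+F)\pi]_i\,e_i^2\le-\lambda_1\sum_i\pi_ie_i^2 .$$

The terms $e_i^2$ thus cancel in the drift of $V=\sum_i\pi_iV_i$. Since all coefficients are globally Lipschitz, we may take expectations and obtain

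$$\mathbb EV(t)\le e^{-2\gamma t}V(0)+M\sum_{i,j}\|\Upsilon_{ij}\|^2. \tag{14}$$

*Step 2: the controller.* By Lagrange interpolation, choose a real polynomial matrix $R(s)$ equal to $\mathcal M_i(s)^\dagger$ at the eigenvalues of $A_0$. By Assumption 2, $R(\mathcal M_iR)^{-1}$ is a right inverse of $\mathcal M_i$ with no pole at these points. Its last $p$ columns give a solution $X_i,U_i$ of (10).

Choose $K_i,H_i$ so that $A_i+B_iK_i$ and $A_i-H_iC_i$ are Hurwitz. Stack the $p$ observers into $\xi_i$, and stack the vectors $J(\omega_l^{\rm T}y_0)$ into $\xi_0$. After reducing $\rho$, Lemma 1 applied entrywise gives a Lipschitz map $\kappa_i$, independent of $A$, with $\kappa_i(\xi_0)=(U_i-K_iX_i)(D)y_0$. Then $\tilde x=x_i-X_i(D)y_0$ satisfies $C_i\tilde x=y_i-y_0$ and

$$\dot{\tilde x}=(A_i+B_iK_i)\tilde x+B_iK_i(\hat x_i-x_i)+B_i[\kappa_i(\xi_i)-\kappa_i(\xi_0)].$$

The term $\hat x_i-x_i$ decays exponentially. Variation of constants, Minkowski's inequality and (14) prove (I).

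*Step 3: regularity.* Under Assumption 4, $A_0$ has finitely many eigenvectors $v$ up to scaling, and $C_0v\ne0$ for each of them. Choose the basis so that $\omega_l^{\rm T}C_0v\ne0$ for all $l$ and $v$. Each $\omega_l^{\rm T}y^*$ then has minimal polynomial $\chi_0$.

Start the observers at $J(\omega_l^{\rm T}y^*)(0)$. Since $\xi_0(0)$ is a polynomial function of $(A,x_0(0))$, (14) gives (8). The nominal solution is $J(\omega_l^{\rm T}y^*)(t)$, so the last part of Lemma 1 gives property (b). $\square$

### Proof of Theorem 2

*Step 1: first variations of the leader's output.* The derivatives of $y_0$ with respect to $(A,x_0(0))$ at $(A_0,x^*)$ form a linear space. We show that it contains

$$\mathcal T=\{v:\ \chi_0(D)v=q(D)y^*\text{ for some }q\text{ with }\deg q<n\}.$$

For $E\in\mathbb R^{p\times n}$, let $T_\epsilon=I+\epsilon C_0^\dagger E$. The leader $(T_\epsilon A_0T_\epsilon^{-1},T_\epsilon x^*)$ has output $y^*+\epsilon Ee^{A_0t}x^*$. By controllability, these variations fill $\mathcal K(\chi_0)^p$.

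Next, the leader $(A_0+\epsilon x^*k^{\rm T},x^*)$ has characteristic polynomial $\chi_0-\epsilon q$, where $q=k^{\rm T}\operatorname{adj}(sI-A_0)x^*$. By controllability, $q$ can be any polynomial of degree less than $n$. Differentiating $(\chi_0-\epsilon q)(D)y_0=0$ gives a variation $v$ with $\chi_0(D)v=q(D)y^*$. Together these two families span $\mathcal T$.

The space $\mathcal T$ is $D$-invariant. The operator $\chi_0(D)$ maps it onto $\{q(D)y^*\}$ with kernel $\mathcal K(\chi_0)^p$. By Assumption 4, $D$ has characteristic polynomial $\chi_0$ on the image. It therefore has characteristic polynomial $\chi_0^{p+1}$ on $\mathcal T$.

Let the columns of $\varphi(t)=\varphi(0)e^{\Xi t}\in\mathbb R^{p\times d}$ be a basis of the spectral subspace of $\mathcal T$ for $\operatorname{Re}s>-\gamma$. Then

$$\operatorname{Tr}\Xi+d\gamma=(p+1)\lambda^u(A_0+\gamma I). \tag{15}$$

If $d=0$ there is nothing to prove. Otherwise choose a linear map $\theta\mapsto(A_\theta,x_\theta)$ on $\mathbb R^d$ such that the leader $(A_0+\epsilon A_\theta,x^*+\epsilon x_\theta)$ has output $y^*+\epsilon\varphi\theta+O(\epsilon^2)$, locally uniformly in $t$.

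*Step 2: linearization.* Let $f_i'(t),h_i'(t)$ be the Jacobians at $\bar\xi_i(t)$, and let $\bar g_{ij}(t)=g_{ij}(t,\bar\xi_i(t))$. They are measurable and locally bounded. Since $\eta_j-\eta_i=0$ along the nominal solution, the linearized closed loop is

$$d\zeta_i=f_i'\zeta_i\,dt+\sum_{j\in\mathcal N_i}\bar g_{ij}(v_j-v_i)(dt+\sigma_{ij}dw_{2ij}),\quad v_i=h_i'\zeta_i,\quad v_0=\varphi\theta, \tag{16}$$

with $\zeta(0)=0$.

To justify this, fix $\theta$ and $T$. In the closed-loop coefficients, replace $\xi$ by its projection onto the unit ball around $\bar\xi(t)$. The coefficients of the equation for $\zeta^\epsilon=(\xi-\bar\xi)/\epsilon$ are then Lipschitz and of linear growth, uniformly in small $\epsilon$ and $t\le T$. By (b), they converge pointwise to those of (16). Doob's and Gronwall's inequalities and dominated convergence give $\mathbb E\sup_{t\le T}\|\zeta^\epsilon-\zeta\|^2\to0$.

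In particular, the projection is inactive on $[0,T]$ with probability tending to one. Hence $(\eta_i(t)-y_0(t))/\epsilon\to v_i(t)-v_0(t)$ in probability for the original system. Fatou's lemma and (8) yield

$$\mathbb E\|v_i(t)-\varphi(t)\theta\|^2\le Me^{-2\gamma t}\|\theta\|^2,\qquad t\ge0. \tag{17}$$

*Step 3: an equivalent Gaussian network.* Now let $\theta$ be a standard Gaussian vector independent of the noises. Put $s_{ij}=v_j-v_i$ and $R_{ij}(t)=|\sigma_{ij}|(\mathbb E\,s_{ij}s_{ij}^{\rm T})^{1/2}$. In (16), replace $\sigma_{ij}s_{ij}\,dw_{2ij}$ by $R_{ij}\,dB_{ij}$, where the $B_{ij}$ are independent $p$-dimensional Brownian motions.

The second moment matrices of $(\theta,\zeta)$ in the two systems solve the same inhomogeneous Lyapunov equation, so they coincide. In the new system we therefore have $\mathbb E\|v_i-\varphi\theta\|^2\le Me^{-2\gamma t}$. Also, if $\sigma_{ij}\neq0$, then $s_{ij}$ lies almost surely in the range of $R_{ij}$, and $\mathbb E\|R_{ij}^\dagger s_{ij}\|^2\le p\sigma_{ij}^{-2}$.

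Let $\mathcal Z$ collect the following processes on $[0,T+1]$: $B_{ij}+\int R_{ij}^\dagger s_{ij}\,dt$ for the links entering $\mathcal S$, and $B_{ij}$ for the links inside $\mathcal S$. The states $\zeta_i$, $i\in\mathcal S$, solve a linear equation driven only by $\mathcal Z$, so they are functions of $\mathcal Z$. Mutual information is at most the average relative entropy with respect to any fixed reference measure. Lemma 4, applied conditionally on $\theta$, thus gives

$$I(\theta;\mathcal Z)\le\frac{p\,(T+1)}2\sum_{i\in\mathcal S}\sum_{j\in\mathcal N_i\setminus\mathcal S}\sigma_{ij}^{-2}. \tag{18}$$

*Step 4: the information needed.* Fix $i\in\mathcal S$ and put $\vartheta=e^{\Xi T}\theta$. The estimator

$$\hat\vartheta=\Big(\int_0^1\varphi^{\rm T}\varphi\,dt\Big)^{-1}\int_0^1\varphi(t)^{\rm T}v_i(T+t)\,dt$$

is a function of $\mathcal Z$, and $\mathbb E\|\hat\vartheta-\vartheta\|^2\le Me^{-2\gamma T}$. Gaussian vectors maximize the differential entropy $\mathsf h$ for a given second moment. Hence

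$$I(\theta;\mathcal Z)\ge\mathsf h(\vartheta)-\mathsf h(\vartheta-\hat\vartheta)\ge T(\operatorname{Tr}\Xi+d\gamma)-M .$$

Combining this with (15) and (18) and letting $T\to\infty$ gives (9). $\square$

### Proof of Corollary 1

Sufficiency follows from Steps 1 and 3 in the proof of Theorem 1, which do not use the followers' dynamics. Necessity is trivial if $\sigma^2\lambda^u(A_0)=0$. Otherwise, apply (9) to one follower with $\sigma_{i0}^2=\sigma^2$, and note that $\lambda^u(A_0)<\lambda^u(A_0+\gamma I)$. $\square$

### Proof of Theorem 3

Write $r=r_i$ and $\tilde x=x_i-X_i(D)y_+$. Since $y_0-y_+\to0$, we have $\mathcal E=\limsup_t\mathbb E(C_i\tilde x)^2$.

**Part (I).** Outside a null set, the triple $(A,x_0(0),C_0)$ is minimal, and $A$ is hyperbolic with simple eigenvalues $s_k$ that are not zeros of the follower. Then $y_0=\sum_k\alpha_ke^{s_kt}$ with all $\alpha_k\ne0$. Let $\theta\in\mathbb R^{2n}$ be local real coordinates for $(\alpha_k,s_k)_k$.

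Output injection moves the $s_k$ freely, and $x_0(0)$ moves the $\alpha_k$ freely. So $(A,x_0(0))\mapsto\theta$ is a submersion, and it pulls null sets back to null sets. It suffices to treat almost every $\theta$ in a small open ball $\Theta$. We may assume $\chi_+\ne1$.

*Step 1: a direction that is hard to estimate.* Give $\mathcal K(\chi_+^2)$ the inner product of $L^2(-\infty,0)$, and let $\phi_\theta$ represent the functional $\phi\mapsto(r(D)\phi)(0)$. Then

$$(r(D)\phi_\theta)(0)=\|\phi_\theta\|^2=\Phi_i(\chi_+^2)=:\Phi(\theta)>0.$$

Write $\phi_\theta(\tau)=\sum_{\operatorname{Re}s_k>0}(\mu_k+\nu_k\tau)e^{s_k\tau}$, with coefficients smooth in $\theta$. For each $t$, define a real vector field $\mathsf V_t$ on $\Theta$ by

$$\mathsf V_t\alpha_k=(\mu_k-t\nu_k)e^{-s_kt},\qquad \mathsf V_ts_k=\nu_ke^{-s_kt}/\alpha_k$$

for the unstable modes, and by zero for the others. Direct differentiation gives

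$$\mathsf V_t\,y_0(\tau)=\phi_\theta(\tau-t),\qquad \mathsf V_t\,(r(D)y_+)(t)=\Phi(\theta). \tag{19}$$

Moreover, $\mathsf V_t\to0$ in $C^1(\Theta)$ as $t\to\infty$.

*Step 2: integration by parts.* By (13),

$$e_t:=\bar C\tilde x(t)=\bar Cx_i(t)-(r(D)y_+)(t).$$

The first term is a functional of $Z|_{[0,t]}$ that does not depend on $\theta$. Fix $L>0$, and put $g(x)=L\tanh(x/L)$ and $\Psi_t(\theta)=\mathbb E_\theta\,g(e_t)$. The Cameron–Martin density of $Z|_{[0,t]}$ is a $C^1$ function of $\theta$ with values in $L^1$. So $\Psi_t$ is $C^1$, and (19) gives

$$\mathsf V_t\Psi_t=\Upsilon^{-1}\,\mathbb E_\theta\Big[g(e_t)\int_0^t\phi_\theta(\tau-t)\,dw(\tau)\Big]-\Phi\,\mathbb E_\theta\,g'(e_t). \tag{20}$$

The right side is bounded uniformly in $(t,\theta)$. For $\pi\in C_c^\infty(\Theta)$, the bound $|\Psi_t|\le L$ yields

$$\int\pi\,\mathsf V_t\Psi_t\,d\theta=-\int\Psi_t\operatorname{div}(\pi\mathsf V_t)\,d\theta\to0 .$$

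Such $\pi$ are dense in $L^1(\Theta)$. Hence $\int_{\mathcal A}\mathsf V_t\Psi_t\,d\theta\to0$ for every Borel set $\mathcal A\subseteq\Theta$.

Let $\mathcal A$ be a Borel set on which $\sup_t\mathbb E_\theta\|\tilde x(t)\|^2\le m$, and put $R_t=\mathbb E_\theta e_t^2$. Since $|g(x)|\le|x|$ and $g'(x)\ge1-x^2/L^2$, equation (20) gives

$$\mathsf V_t\Psi_t\le\Upsilon^{-1}\sqrt{\Phi R_t}-\Phi\,\big(1-m\|\bar C\|^2/L^2\big).$$

Integrate over $\mathcal A$, let $t\to\infty$, and then let $L\to\infty$. The Cauchy–Schwarz inequality yields

$$\liminf_{t\to\infty}\int_{\mathcal A}R_t\,d\theta\ge\Upsilon^2\int_{\mathcal A}\Phi\,d\theta. \tag{21}$$

*Step 3: return to the output.* We have $\dot{\tilde x}=A_i\tilde x+B_i(u_i-U_i(D)y_+)$. By (13), whatever the input is,

$$\frac d{dt}\,\tilde x^{\rm T}P_0\tilde x=e_t^2-(C_i\tilde x)^2 .$$

On $\mathcal A$, time averaging gives $\mathcal E\ge\limsup_TT^{-1}\int_0^TR_t\,dt$. The $R_t$ are uniformly bounded there, so the reverse Fatou lemma and (21) give $\int_{\mathcal A}\mathcal E\ge\Upsilon^2\int_{\mathcal A}\Phi$.

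Apply this to $\mathcal A=\{\sup_t\mathbb E_\theta\|\tilde x\|^2\le m,\ \mathcal E<\Upsilon^2\Phi\}$. This set is Borel, because the second moments are lower semicontinuous in $\theta$ by Fatou's lemma. It must be null. The union over integers $m$ proves (I).

**Part (II).**

*Step 1: a local design.* Fix a monic $\chi_0$ of degree between $1$ and $n$ with roots in $\Lambda$. Use Lemma 1 with this degree, and let $S=S_{\chi_0^2}$. With $\Sigma_0$ from Lemma 2, put $G=\Sigma_0c^{\rm T}$, so that $S\Sigma_0+\Sigma_0S^{\rm T}=GG^{\rm T}$.

Define $\Pi,\Gamma$ by $X_i(D)\phi=\Pi J\phi$ and $U_i(D)\phi=\Gamma J\phi$ on $\mathcal K(\chi_0^2)$. Then $\Pi S=A_i\Pi+B_i\Gamma$ and $C_i\Pi=c$. On this space, $\|\phi\|^2=J\phi(0)^{\rm T}\Sigma_0^{-1}J\phi(0)$ and $r(D)\phi=\bar C\Pi J\phi$. Hence

$$\Phi_i(\chi_0^2)=\bar C\Pi\Sigma_0\Pi^{\rm T}\bar C^{\rm T}. \tag{22}$$

In particular, $\Phi_i$ is continuous on polynomials of a fixed degree.

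Take $K=-\epsilon^{-1}B_i^{\rm T}P_\epsilon$ and $A_K=A_i+B_iK$. Use

$$d\xi=[S\xi+b\psi(\xi)]\,dt+G(dZ-c\xi\,dt),\qquad u_i=K\hat x_i+(\Gamma-K\Pi)\xi+\psi_{U_i-KX_i}(\xi),$$

with $\hat x_i$ as in (5), $A_i-H_iC_i$ Hurwitz, and both nonlinearities $\ell$-Lipschitz. Suppose $y_+\in\mathcal Y_\rho$, and put $\delta=\xi-Jy_+$ and $\Delta=\tilde x-\Pi\delta$. Then

$$d\delta=(S-Gc)\delta\,dt+\Upsilon G\,dw,\qquad d\Delta=(A_K\Delta+\Pi Gc\,\delta)\,dt-\Upsilon\Pi G\,dw, \tag{23}$$

up to drift terms bounded by $M\ell\|\delta\|$ plus a deterministic exponentially decaying function.

The linear system (23) is Hurwitz. Substitution in its Lyapunov equation shows that the stationary covariance of $(\delta,\Delta)$ is $\Upsilon^2\operatorname{diag}(\Sigma_0,Y)$, where $A_KY+YA_K^{\rm T}+\Pi GG^{\rm T}\Pi^{\rm T}=0$. Also, $\int_0^\infty e^{A_K^{\rm T}t}C_i^{\rm T}C_ie^{A_Kt}dt\le P_\epsilon$. So the stationary variance of $C_i\tilde x=c\delta+C_i\Delta$ is at most

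$$\Upsilon^2\big(c\Sigma_0c^{\rm T}+G^{\rm T}\Pi^{\rm T}P_\epsilon\Pi G\big).$$

Since $P_0\Pi S=P_0A_i\Pi$, as $\epsilon\downarrow0$ this bound tends to

$$\Upsilon^2\operatorname{Tr}\big[(C_i^{\rm T}C_i+P_0A_i+A_i^{\rm T}P_0)\,\Pi\Sigma_0\Pi^{\rm T}\big]=\Upsilon^2\Phi_i(\chi_0^2),$$

by (13) and (22).

Fix a small $\epsilon$, and then take $\ell$ small. By variation of constants and Minkowski's inequality, the omitted drift terms keep $(\delta,\Delta)$ bounded in mean square. They change the limiting root mean square error by $O(\ell)$, uniformly over $y_+\in\mathcal Y_\rho$ and all initial states.

Finally, reduce $\rho$ and use the continuity of $\Phi_i$. We obtain a closed ball $\mathcal B$ around $\chi_0$, a design, and a number $\bar{\mathcal E}$ with two properties:

- The design is stabilizing and has $\mathcal E\le\bar{\mathcal E}$ whenever $y_+\in\mathcal Y:=\bigcup_{\chi\in\mathcal B}\mathcal K(\chi)$.
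- We have $\bar{\mathcal E}\le\Upsilon^2\Phi_i(\chi^2)+\varepsilon$ for all $\chi\in\mathcal B$.

For degree zero, take $\mathcal B=\{1\}$, $u_i=K\hat x_i$ and $\bar{\mathcal E}=0$.

*Step 2: choosing a design from the data.* By compactness, finitely many balls $\mathcal B_m$ cover all monic polynomials of degree at most $n$ with roots in $\Lambda$. Number them so that $\bar{\mathcal E}_m$ is nondecreasing, and run all their observers in parallel. At each integer time $k$, compute

$$d_m(k)=\inf_{y\in\mathcal Y_m}\ \sup_{t\le k}\Big|Z(t)-\int_0^ty\,d\tau\Big|.$$

On $[k,k+1)$, use the first design with $d_m(k)\le k^2$, or design 1 if there is none.

Let $m^*$ be the first index with $y_+\in\mathcal Y_{m^*}$. Some ball contains $\chi_+$, so $m^*$ exists and $\bar{\mathcal E}_{m^*}\le\Upsilon^2\Phi_i(\chi_+^2)+\varepsilon$. Clearly $d_{m^*}(k)\le M+\Upsilon\sup_{t\le k}|w(t)|$.

Suppose that $y_+\notin\mathcal Y_m$. The functions $v_\chi=\chi(D)y_+$, $\chi\in\mathcal B_m$, form a compact subset of $\mathcal K(\chi_+)\setminus\{0\}$. All roots of $\chi_+$ are unstable. So for some $\mu>0$, the shifts $v_\chi(k+\cdot)$ have norm at least $e^{\mu k}/M$, in any fixed norm on $\mathcal K(\chi_+)$.

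Choose a norm given by finitely many test functions in $C_c^\infty(-1,0)$. For $y\in\mathcal K(\chi)$, we have $v_\chi=D\chi(D)\int_0^\cdot(y_+-y)$. Integration by parts bounds the norm of $v_\chi(k+\cdot)$ by $M\sup_{t\le k}|\int_0^t(y_+-y)|$. Hence

$$d_m(k)\ge e^{\mu k}/M-M-\Upsilon\sup_{t\le k}|w(t)| .$$

By the Gaussian tail bound for $\sup_{t\le k}|w(t)|$, the design chosen at time $k$ differs from $m^*$ with probability at most $Me^{-k^3/M}$.

All coefficients have linear growth, so the fourth moments of the states and inputs are at most $Me^{Mt}$. By the Cauchy–Schwarz inequality, the applied input is the feedback of design $m^*$ plus a term that is bounded and tends to zero in mean square. This term enters a Hurwitz linear system and does not affect the leader observers. The strategy is therefore stabilizing, and $\mathcal E\le\bar{\mathcal E}_{m^*}$. This proves (II).

**Part (III).** For the upper bound, use the local design above with $S$ the companion matrix of $\chi_+$ and no nonlinear terms.

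For the lower bound, take $\theta=x_0(0)$, and let $\phi$ represent the same functional on $\mathcal K(\chi_+)$. By observability, $\phi(\tau)=C_0e^{A\tau}x_\phi$ for some $x_\phi$ in the unstable subspace. The constant vector field $\mathsf V_t=e^{-At}x_\phi$ tends to zero and satisfies (19) with $\Phi=\Phi_i(\chi_+)$. Steps 2 and 3 of Part (I) then apply unchanged.

Finally, if $r_i=1$, Lemma 2 applied to the companion matrix of $q$ shows that $\Phi_i(q)=c\Sigma_0c^{\rm T}$ is twice the sum of the roots of $q$. This gives the values $4\lambda^u(A)$ and $2\lambda^u(A)$. $\square$
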